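\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\varGamma}
\newcommand{\tp}{^{\intercal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{On the means and correlations attained by binary conditionals families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Sch\"afer (2011) states that a chain of binary
regressions with a monotonic link reproduces any cross-moment matrix, for a
unique value of its parameter. We show that the existence statement is
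false. From dimension four on, it fails even for moments of strictly
positive distributions. We replace it by a necessary and sufficient
condition, which we prove, together with uniqueness, by minimizing one convex
function per component. The proof is elementary and does not require a
differentiable link.
\end{abstract}

\section{Introduction}
Simulation studies for longitudinal data and adaptive Monte Carlo algorithms
both call for binary vectors with prescribed first and second moments. A
convenient way to produce them is to draw one component at a time from a
regression on the components already drawn
\citep{qaqish2003,farrell2006}. Such a model has exactly as many parameters
as there are moments to match. \citet[Theorem 3.2]{schaefer2011} states that
the moment equations always have exactly one solution, provided that the link
function is a monotonic differentiable bijection.

Our purpose is to give a simpler proof of this result as far as it is true.
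\emph{The theorem cannot be proved at full strength, because it is false.}
Part of the trouble is that its hypotheses admit matrices which belong to no
binary distribution. Such incompatibilities are well known
\citep{chaganty2006}; see \citet{huber2017} and \citet{wong2026} for the
polytope of feasible moments. But the theorem remains false if we assume
that the moments come from a distribution with full support. We are not aware
of an earlier account of this failure, or of another proof of the theorem.

What we prove is the following. Uniqueness holds in every dimension, under
weaker assumptions than originally made. Existence holds if and only if a
linear feasibility condition is met at each step. This condition is automatic
for distributions with full support up to dimension three, and in no higher
dimension. The proof replaces the determinant and Jacobian computations of
the original argument by the \emph{matching loss} of \citet{helmbold1996} and
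\citet{auer1996}, a known device from the theory of neural networks.

Section \ref{sec:prelim} fixes the notation and separates two notions of a
valid moment matrix. Section \ref{sec:main} contains the corrected theorem
and its proof, and Section \ref{sec:counter} the counterexamples. In Section
\ref{sec:compare}, we compute the exact range of three competing families on
a test problem.

\section{Preliminaries on cross-moment matrices}
\label{sec:prelim}
Let $\B:=\{0,1\}$. For a mass function $\nu$ on $\B^d$, the symbol $\E_\nu$
denotes expectation over $\G\sim\nu$, and $M^\nu:=\E_\nu(\G\G\tp)$. The
diagonal of $M^\nu$ is the mean of $\nu$. We call $\nu$ \emph{positive} if
$\nu(\gamma)>0$ for all $\gamma$. The leading $k\times k$ block of a matrix
$M$ is $M(k)$. For $\gamma\in\B^n$ we put $z(\gamma):=(\gamma\tp,1)\tp$;
these vectors span $\R^{n+1}$. By convention, $\B^0$ is a single point, at
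which $z=1$.

\begin{definition}
Let $M=(m_{ij})$ be a symmetric $d\times d$ matrix with diagonal $m$. We call
$M$ \emph{admissible} if its entries lie in $(0,1)$, the matrix $M-mm\tp$ is
positive definite, and
\begin{equation}
\label{eq:frechet}
\max\{m_{ii}+m_{jj}-1,0\}\le m_{ij}\le\min\{m_{ii},m_{jj}\}\qquad(i\ne j).
\end{equation}
We call $M$ \emph{strictly feasible} if $M=M^\nu$ for some positive $\nu$.
\end{definition}

The admissible matrices are the ``cross-moment matrices'' of
\citet{schaefer2011}. Every strictly feasible matrix is admissible: under a
positive $\nu$, each pair of components takes all four values, and no
non-zero linear form is constant. Moreover, the strictly feasible matrices
form an open set of symmetric matrices. Indeed, the functions $1$ and
$\gamma_i\gamma_j$ $(i\le j)$ are linearly independent on $\B^d$, so the
linear map which sends a signed measure to its total mass and cross-moments
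is onto, and hence open.

The following description is standard; compare \citet{chaganty2006}.

\begin{proposition}
\label{prop:three}
A symmetric $3\times3$ matrix $M$ is strictly feasible if and only if there
is $t\in\R$ such that, for all $\{i,j,k\}=\{1,2,3\}$, the following numbers
are positive:
\begin{equation}
\label{eq:atoms}
t,\qquad m_{ij}-t,\qquad m_{ii}-m_{ij}-m_{ik}+t,\qquad
1-\operatorname{tr}M+m_{12}+m_{13}+m_{23}-t.
\end{equation}
\end{proposition}
\begin{proof}
By inclusion and exclusion, these are the eight values of the unique signed
measure on $\B^3$ with total mass one, cross-moments $M$ and mass $t$ at
$(1,1,1)$.
\end{proof}

\section{Conditionals families with a monotonic link}
\label{sec:main}
\begin{definition}
A \emph{link} is a monotonic bijection $\mu\colon[-\infty,\infty]\to[0,1]$.
For a real lower triangular $d\times d$ matrix $A=(a_{ij})$, the
\emph{$\mu$-conditionals family} is
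\begin{equation}
\label{eq:family}
q_A(\gamma):=\prod_{i=1}^d g_i(\gamma_{1:i-1})^{\gamma_i}
\,[1-g_i(\gamma_{1:i-1})]^{1-\gamma_i},
\end{equation}
where $g_i(\gamma_{1:i-1}):=\mu(a_{ii}+\sum_{j<i}a_{ij}\gamma_j)$. We say
that $M$ is \emph{attained} by $A$, or by $q_A$, if $M^{q_A}=M$. The empty
matrix is attained by the point mass on $\B^0$.
\end{definition}

A link is continuous and strictly monotonic, and it maps $\R$ onto $(0,1)$.
In particular $q_A$ is positive, so only strictly feasible matrices can be
attained.

\citet{qaqish2003} studies the product \eqref{eq:family} with affine
functions $g_i$, and \citet{farrell2006} use the logistic link. The general
family is due to \citet{schaefer2011}, whose Theorem 3.2 reads as follows in
our terminology.

\begin{claim}
For every differentiable link, every admissible matrix is attained by exactly
one $A$.
\end{claim}

We refute the Claim in Section \ref{sec:counter}. The correct statement is
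this.

\begin{theorem}
\label{thm:main}
Let $\mu$ be a link and $M$ a symmetric $d\times d$ matrix with last column
$b$. At most one $A$ attains $M$. There is such an $A$ if and only if
$M(d-1)$ is attained, say by the distribution $p$, and
\begin{equation}
\label{eq:cond}
\E_p[g(\G)z(\G)]=b\quad\text{for some function }g\colon\B^{d-1}\to(0,1).
\end{equation}
\end{theorem}

The function $g$ in \eqref{eq:cond} is arbitrary. Thus, if any conditional
probabilities in $(0,1)$ extend $p$ to the required moments, then so does a
regression with link $\mu$. The proof rests on one lemma. For the logistic
link, it is the classical existence and uniqueness of the maximum likelihood
estimate for overlapping data \citep{silvapulle1981,albert1984}. For other
links, the matching loss takes the place of the likelihood.

\begin{lemma}
\label{lem:convex}
Let $\mu$ be a link, $p$ a positive distribution on $\B^n$ and
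$g\colon\B^n\to(0,1)$. There is exactly one $a\in\R^{n+1}$ with
$\E_p[\mu(a\tp z(\G))z(\G)]=\E_p[g(\G)z(\G)]$.
\end{lemma}
\begin{proof}
We may assume that $\mu$ increases; otherwise replace $\mu(t)$ by $\mu(-t)$
and $a$ by $-a$. Put
\[
\varphi_\gamma(t):=\int_0^t[\mu(s)-g(\gamma)]\,ds,\qquad
F(a):=\sum_{\gamma\in\B^n}p(\gamma)\,\varphi_\gamma(a\tp z(\gamma)).
\]
The derivative of $\varphi_\gamma$ is continuous and increases strictly from
$-g(\gamma)<0$ to $1-g(\gamma)>0$. Hence $\varphi_\gamma$ is strictly convex,
is bounded below, and tends to $\infty$ as $|t|\to\infty$. Since $p$ is
positive and the $z(\gamma)$ span $\R^{n+1}$, the function $F$ is strictly
convex and tends to $\infty$ as $\|a\|\to\infty$. It therefore has exactly
one critical point, and $\nabla F(a)=0$ is the stated equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use induction on $d$, uniqueness being trivial for the empty matrix. Let
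$a\tp$ be the last row of $A$. Under $q_A$, the first $d-1$ components have
the positive law $p=q_{A(d-1)}$, and given that they equal $\gamma$, the last
component has mean $\mu(a\tp z(\gamma))$. So $A$ attains $M$ if and only if
$A(d-1)$ attains $M(d-1)$ and
\begin{equation}
\label{eq:row}
\E_p[\mu(a\tp z(\G))z(\G)]=b.
\end{equation}
By induction, the first requirement determines $A(d-1)$ and hence $p$. If
\eqref{eq:row} has a solution $a$, then \eqref{eq:cond} holds with
$g=\mu(a\tp z)$. If \eqref{eq:cond} holds, then \eqref{eq:row} has exactly
one solution by Lemma \ref{lem:convex}.
\end{proof}

In the next two cases, a suitable $g$ is at hand whatever the link.

\begin{corollary}
\label{cor:three}
Let $\mu$ be a link and $d\le3$. A matrix is attained if and only if it is
strictly feasible.
\end{corollary}
\begin{proof}
Let $M=M^\nu$ with $\nu$ positive. By induction, $M(d-1)$ is attained by some
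$p$. The law of at most two binary variables is determined by its
cross-moment matrix, so $p$ is the marginal of $\nu$. Then \eqref{eq:cond}
holds with $g(\gamma)=\nu(\gamma,1)/p(\gamma)$. The converse was noted above.
\end{proof}

\begin{corollary}
\label{cor:linear}
Let $d$ be arbitrary, and let $\nu$ be a product of the form
\eqref{eq:family} with affine functions $g_i\colon\B^{i-1}\to(0,1)$. Then
$M^\nu$ is attained for every link.
\end{corollary}
\begin{proof}
By induction, $M^\nu(d-1)$ is attained by some $p$. Write $g_d=\beta\tp z$.
The vector $\E_p(g_dz)=\E_p(zz\tp)\beta$ depends on $p$ only through $M^p$.
We may thus replace $p$ by the marginal of $\nu$, which gives the last column
of $M^\nu$. So \eqref{eq:cond} holds with $g=g_d$.
\end{proof}

Condition \eqref{eq:cond} says that $b$ lies in the set
$Z_p:=\{\E_p(gz)\colon 0<g<1\}$, the interior of the lift zonoid of $p$
\citep{koshevoy1998}. The usual description of a zonoid by its support
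function eliminates $g$.

\begin{proposition}
For positive $p$, condition \eqref{eq:cond} holds if and only if
$v\tp b<\E_p\max\{v\tp z(\G),0\}$ for all $v\in\R^d\setminus\{0\}$.
\end{proposition}
\begin{proof}
The set $Z_p$ is the image of an open cube under a linear map onto $\R^d$, so
it is open and convex. By separation, $b\in Z_p$ if and only if
$v\tp b<\sup_{y\in Z_p}v\tp y$ for all $v\ne0$. To evaluate the supremum, let
$g$ tend to $1$ where $v\tp z>0$ and to $0$ elsewhere.
\end{proof}

This locates the error in the original argument. Lemma 3.4 of
\citet{schaefer2011} concludes from a positive Jacobian that the left-hand
side of \eqref{eq:row} maps a ball onto a box, and the induction then assumes
that these boxes exhaust $\prod_{i<d}(0,m_{ii})\times(0,1)$. The Jacobian
does not identify the image. By Lemma \ref{lem:convex}, the image of $\R^d$
is $Z_p$, which in general depends on moments of $p$ beyond the second.

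\section{Cross-moments that are not attained}
\label{sec:counter}
\subsection{Admissible matrices}
As stated, the Claim already fails for $d=2$. Take $m_{11}=1/2$ and
$m_{12}=m_{22}=1/4$. The covariance matrix has positive diagonal and
determinant $1/32$, and \eqref{eq:frechet} holds, so $M$ is admissible. But
these moments force the point $(0,1)$ to have mass $m_{22}-m_{12}=0$, while
$q_A$ is positive.

Strict inequalities in \eqref{eq:frechet} do not help. For $d=3$, take
$m_{ii}=1/2$ and $m_{ij}=3/20$ for $i\ne j$. The correlation matrix has
eigenvalues $1/5$, $7/5$, $7/5$, so $M$ is admissible. The first and last
numbers in \eqref{eq:atoms} add up to $-1/20$, so no distribution has these
moments.

\subsection{Strictly feasible matrices}
In view of Corollary \ref{cor:three}, one might hope that the Claim holds for
all strictly feasible matrices. It does not, even approximately.

\begin{theorem}
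\label{thm:counter}
The matrix
\[
M_*:=\frac1{20}
\begin{pmatrix}
10&5&5&1\\ 5&10&5&1\\ 5&5&10&1\\ 1&1&1&6
\end{pmatrix}
\]
is strictly feasible and is not attained for any link. For each $d\ge4$,
there is a non-empty open set of strictly feasible $d\times d$ matrices none
of which is attained for any link.
\end{theorem}

The obstruction is monotonicity alone. Let $\mathcal Q_d$ be the set of all
products \eqref{eq:family} with functions $g_i\colon\B^{i-1}\to[0,1]$ such
that, for each $j<i$, the function $g_i$ is either everywhere non-decreasing
or everywhere non-increasing in $\gamma_j$. This set contains the
$\mu$-conditionals families of all links. It is compact, being the continuous
image of a closed subset of a cube. The next lemma uses the familiar fact
that the linear Fourier coefficients of a monotonic function measure the
influence of its arguments \citep[ch.~2]{odonnell2014}.

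\begin{lemma}
\label{lem:indep}
If the first $n$ components of $\G\sim q\in\mathcal Q_d$ are uncorrelated
with mean $1/2$, then they are uniformly distributed on $\B^n$.
\end{lemma}
\begin{proof}
Let $k\le n$ and suppose that $\G_{1:k-1}$ is uniform. For $j<k$, with $e_j$
the $j$th unit vector,
\[
0=\E_q[(\G_j-\tfrac12)\G_k]
=2^{-k}\sum_{\gamma\in\B^{k-1},\ \gamma_j=0}[g_k(\gamma+e_j)-g_k(\gamma)].
\]
The terms are all non-negative or all non-positive, so they vanish. Hence
$g_k$ is constant, its value is $1/2$, and $\G_{1:k}$ is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Put mass $1/80$ on every point of $\B^4$ and additional mass $1/5$ on each of
\[
(1,1,0,0),\quad(1,0,1,0),\quad(0,1,1,0),\quad(0,0,0,1).
\]
For distinct $i,j\le3$, this positive distribution has
$m_{ii}=\frac1{10}+\frac25$, $m_{ij}=\frac1{20}+\frac15$,
$m_{i4}=\frac1{20}$ and $m_{44}=\frac1{10}+\frac15$. These are the entries of
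$M_*$.

Suppose that $q\in\mathcal Q_d$ satisfies $M^q(4)=M_*$. By Lemma
\ref{lem:indep}, its first three components are uniform on $\B^3$. For binary
arguments we have
\[
\gamma_4(1-\gamma_1-\gamma_2-\gamma_3)\le(1-\gamma_1)(1-\gamma_2)(1-\gamma_3).
\]
Taking expectations under $q$ gives $3/20\le1/8$, which is false.

Finally, append $d-4$ independent fair bits to the distribution above. The
resulting matrix belongs to the open set of strictly feasible matrices and
not to the compact set $\{M^q\colon q\in\mathcal Q_d\}$. The same is then
true of all nearby matrices.
\end{proof}

In their first three coordinates, the four heavy points form Bernstein's
example of pairwise independent variables which are not independent. That
example also appears in \citet[Proposition 2.3]{schaefer2011}.

\subsection{Reordering the components}
The family \eqref{eq:family} depends on the order of the components, but
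choosing the order does not save the Claim. We use an instance of the
pentagonal inequality \citep{deza1997}. We also use Brouwer's invariance of
domain: a continuous injection $\R^n\to\R^n$ is an open map
\citep[Theorem 2B.3]{hatcher2002}.

\begin{proposition}
\label{prop:order}
For every link, there is a strictly feasible $4\times4$ matrix which is
invariant under permutations of the components and is not attained.
\end{proposition}
\begin{proof}
Let $S:=\G_1+\dots+\G_4$. Let $\nu_0$ be uniform on the ten points with
$S\in\{1,2\}$, let $\nu_1$ be uniform on $\B^4$, and put
$M_\varepsilon:=(1-\varepsilon)M^{\nu_0}+\varepsilon M^{\nu_1}$. This matrix
is permutation invariant, and it is strictly feasible for
$0<\varepsilon\le1$. The quadratic $(S-1)(S-2)$ has mean $0$ under $\nu_0$
and mean $1$ under $\nu_1$, and it is at least $2\G_1\G_2\G_3$. So every
distribution $q$ with $M^q=M_\varepsilon$ satisfies
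\begin{equation}
\label{eq:small}
\E_q(\G_1\G_2\G_3)\le\varepsilon/2.
\end{equation}

The block $M_0(3)$ has diagonal entries $2/5$ and other entries $1/10$. It is
strictly feasible by Proposition \ref{prop:three} with $t=1/20$. By Corollary
\ref{cor:three}, $M_\varepsilon(3)$ is thus attained by some $A_\varepsilon$
for all $\varepsilon\in[0,1]$. In dimension three, $A\mapsto M^{q_A}$ is a
continuous map $\R^6\to\R^6$, injective by Theorem \ref{thm:main}, so its
inverse is continuous on its image. Therefore
$q_{A_\varepsilon}(1,1,1)\to q_{A_0}(1,1,1)>0$ as $\varepsilon\to0$. Any $A$
attaining $M_\varepsilon$ has $A(3)=A_\varepsilon$, which contradicts
\eqref{eq:small} for small $\varepsilon>0$.
\end{proof}

\section{An exact comparison}
\label{sec:compare}
\citet{chaganty2006} and \citet{preisser2014} compare the ranges of the
linear conditionals family and of the Gaussian copula family of
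\citet{emrich1991}, which thresholds a non-degenerate normal vector.
\citet{schaefer2011} includes the logistic family in a numerical comparison.
Theorem \ref{thm:main} allows an exact computation in the following case.

\subsection{A test problem}
Let $d=n+1\ge3$ and $0\le c<1$. We prescribe mean $1/2$ for all components,
correlation $0$ among the first $n$, and correlation $c$ between each of
these and the last. Call the resulting cross-moment matrix $N_c$. Put
$Y_i:=2\G_i-1$ and $T:=Y_1+\dots+Y_n$. With $u$ uniform on $\B^n$ and
$\operatorname{sign}0=0$, let
\[
\kappa_n:=\frac{\E_u|T|}{n}=\E_u(Y_1\operatorname{sign}T)
=2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}.
\]
Part (iii) below rests on the well-known extremal property of the majority
function \citep[ch.~2]{odonnell2014}.

\begin{proposition}
\label{prop:compare}
The matrix $N_c$ is
\begin{enumerate}
\item[(i)] reproduced by affine conditionals with values in $(0,1)$ if and
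only if $c<1/n$;
\item[(ii)] reproduced by the Gaussian copula family if and only if
$c<\frac2\pi\arcsin(n^{-1/2})$;
\item[(iii)] attained, for any given link, if and only if $c<\kappa_n$;
\item[(iv)] for $n$ a perfect square, strictly feasible if and only if
$c<n^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i) and (iii), the first $n$ components must have law $u$ by Lemma
\ref{lem:indep}, and constant conditionals produce this law. Write
$g=(1+h)/2$ for the last conditional probability. Condition \eqref{eq:cond}
becomes
\[
|h|<1,\qquad\E_u(h)=0,\qquad\E_u(hY_i)=c\quad(i\le n).
\]
The only affine solution of these equations is $h=cT$, which gives (i). Any
solution with $|h|<1$ satisfies $nc=\E_u(hT)<n\kappa_n$. Conversely, for
$c<\kappa_n$ we may take $h=(c/\kappa_n)\operatorname{sign}T$. Theorem
\ref{thm:main} now gives (iii).

In (ii), the means force all thresholds to be zero. By Sheppard's formula,
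the signs of two centered jointly normal variables with correlation $\sigma$
have correlation $\frac2\pi\arcsin\sigma$. The latent correlations must
therefore be $0$ and $\sin(\pi c/2)$, respectively. They form a positive
definite matrix if and only if $n\sin^2(\pi c/2)<1$.

In (iv), positive definiteness requires $nc^2<1$. Conversely, let $Y_{1:n}$
be uniform on the set $\{T=\pm\sqrt n\}$, which is non-empty because $n$ and
$\sqrt n$ have the same parity, and let $Y_d:=T/\sqrt n$. All $Y_i$ have mean
zero. Exchangeability and $T^2=n$ give $\E(Y_iY_j)=0$ and
$\E(Y_iY_d)=n^{-1/2}$ for distinct $i,j\le n$. Mixing this law, with weight
$c\sqrt n<1$, and the uniform law yields a positive distribution with
cross-moments $N_c$.
\end{proof}

The four thresholds, rounded to three decimals, are as follows.
\begin{center}
\begin{tabular}{rcccc}
\hline
$d$ & affine & Gaussian copula & any link & strictly feasible\\
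\hline
5  & 0.250 & 0.333 & 0.375 & 0.500\\
10 & 0.111 & 0.216 & 0.273 & 0.333\\
50 & 0.020 & 0.091 & 0.115 & 0.143\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}
The table agrees with the ranking that \citet{schaefer2011} observed
numerically, and Corollary \ref{cor:linear} shows that, in every dimension,
any link does at least as well as affine conditionals with values in $(0,1)$.
However, the limits of the logistic family are not merely a matter of
numerical accuracy. Since $\kappa_n\sqrt n\to\sqrt{2/\pi}$, it misses about a
fifth of the feasible range of $c$ for large square $n$, and so does every
other link.

\end{document}
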